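# Undecidedness Blocking and the Limits of Tractable Acceptance in SCC-Decomposable Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dondio and Longo showed that credulous acceptance, which is NP-complete for Dung's *complete* semantics, becomes polynomial when an argument may be accepted in spite of undecided attackers. In this paper we study how much of this *undecidedness blocking* is necessary. We consider all SCC-decomposable semantics that are conflict-free, always defined and invariant under renaming, and that reinstate acyclic arguments.

Unless P = NP, such a semantics can have polynomial credulous acceptance in only two ways. Either every framework has a greatest extension, or every framework has a least extension and acyclic arguments obey exactly the *weakly complete* rule, except that blocking may be refused when there is a single undecided attacker.

For the semantics in which an argument sees only the strongest attack from outside its component, including the SCC-recursive ones, we prove a dichotomy with an explicit criterion. Credulous acceptance is either linear for every bound on the size of a component with its attackers, or NP-complete for some such bound. A second dichotomy, for the joint acceptance of a set of arguments, covers the whole class. Finally, among the uncountably many proper restrictions of the blocking rule by the numbers of undecided and rejected attackers, one is polynomial and all the others are NP-hard.

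## 1. Introduction

In abstract argumentation [1] a debate is represented by a directed graph of arguments and attacks. A semantics selects the sets of arguments, called *extensions*, that can be held together. Equivalently, it labels each argument `in`, `out` or `undec` [2]. An argument is *credulously accepted* if some extension contains it, and deciding this is NP-complete for *complete* semantics [3].

Dondio and Longo [4] changed one condition in the definition of complete labellings. In their *weakly complete* semantics, an argument with undecided attackers and no accepted attacker may either stay undecided or be accepted. The second option is called *undecidedness blocking*. All complete labellings survive this change, yet credulous acceptance becomes polynomial. This paper studies how far that result can be improved, starting from two questions.

*Motivation 1: Is blocking the price of tractability?*

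In *Dung's example*, a self-attacking argument attacks an argument $b$. In the *floating assignment*, two arguments attack each other and both attack $b$. Weakly complete semantics permits $b$ to be accepted in both frameworks, and requires it in neither. One may want more: that $b$ is always accepted in the first, or never accepted in the second, as in [5, 6]. One may also want no extension to contain another.

*Can a different semantics deliver any of these improvements and remain tractable?*

We answer for the semantics that satisfy SCC-decomposability, one of the principles advocated in [4], together with four basic conditions (Definition 3.1). Assume P ≠ NP. If such a semantics ever accepts an argument in one labelling and rejects it in another, the answer is negative for each of the three improvements (Theorem 4.1, Corollary 6.1).

We then determine exactly which semantics are tractable when components and their sets of attackers have bounded size. For a single argument we do so in a subclass containing the SCC-recursive members of the class (Theorem 5.1). For a set of arguments we do so in the whole class (Theorem 5.2).

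*Motivation 2: How much blocking can be withdrawn?*

Blocking is motivated in [4] by legal standards of proof, and such standards come in degrees. One might tolerate at most ten undecided attackers, or require one attacker in a hundred to be rejected.

*Which of these intermediate rules keep credulous acceptance polynomial?*

Among the rules that depend on the numbers of undecided and rejected attackers, we show that blocking can be withheld from arguments with exactly one attacker. Every other restriction is NP-hard (Theorem 6.1).

Section 2 gives the background and Section 3 defines our class of semantics. Section 4 proves the lower bounds and Section 5 the two dichotomies. Section 6 applies them to weakly complete semantics and its principles. Related works and conclusions follow.

## 2. Abstract argumentation semantics

**Definition 2.1** *An argumentation framework is a finite directed graph $\langle Ar,\mathcal R\rangle$, whose edges are called attacks. A set $E\subseteq Ar$ is conflict-free if there is no attack within $E$. It defends $a$ if it attacks every attacker of $a$.*

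We identify a conflict-free set $E$ with its *labelling*, which is `in` on $E$, `out` on the arguments attacked by $E$, and `undec` elsewhere. For two assignments of labels, $\lambda\sqsubseteq\mu$ means that $\mu$ agrees with $\lambda$ wherever $\lambda$ is not `undec`. For labellings this is inclusion of the sets.

**Definition 2.2** *An argument has profile $(u,o)$, where $u\ge1$ and $o\ge0$, if it has $u$ attackers labelled* `undec`*, $o$ labelled* `out` *and none labelled* `in`*.*

**Definition 2.3** (from [1, 4]) *A conflict-free set is weakly complete if it contains every argument it defends. It is complete if it also defends all its members.*

Thus in both semantics an argument with an `in` attacker is `out`, and an argument whose attackers are all `out` is `in`. An argument with a profile must be `undec` in a complete labelling. It may be `in` or `undec` in a weakly complete one, as in Definition 3.1 of [4].

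An extension is *least* if it is contained in all extensions of the framework, and *greatest* if it contains them all. A semantics is *single-status* if every framework has exactly one extension. A set is *jointly accepted* if some extension contains it.

By *component* we mean a strongly connected component. An argument is *acyclic* if it lies on no cycle, where a self-attack counts as a cycle.

## 3. Decomposable semantics

We use the local functions of [7, 9].

**Definition 3.1** *A local function $f$ receives a component $S$, its set $I$ of external attackers, the attacks into $S$ from $S\cup I$, and the labels of $I$. It returns a set of assignments of labels to $S$. A semantics is* decomposable *if its labellings are exactly the assignments permitted at every component by a local function $f$ such that:*

- (D1) *$f$ always returns at least one assignment;*
- (D2) *$f$ is invariant under renaming of arguments;*
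- (D3) *an argument of $S$ is* `out` *iff it has an* `in` *attacker;*
- (D4) *an acyclic argument whose attackers are all* `out` *is* `in`*.*

Neither admissibility nor reinstatement is required inside cycles.

**Definition 3.2** *The* input *of a component $S$ is the following assignment $\lambda$ on $S$. The value $\lambda(a)$ is* `in` *if some external attacker of $a$ is* `in`*. It is* `out` *if all external attackers of $a$ are* `out`*, in particular if there are none. Otherwise it is* `undec`*. A decomposable semantics is* standard *if $f$ depends only on the subgraph $S$ and on $\lambda$. We then write $f(S,\lambda)$.*

A local function need not be computable, so a classification must separate the cost of evaluating $f$ from the cost of combining components. The *width* of a framework is the maximum of $|S|+|I|$ over its components. For bounded width, $f$ is a finite table, and credulous and joint acceptance are in NP. We call a problem **hard** if it is NP-complete on the frameworks of width at most $k$, for some $k$. A hard problem is in particular NP-hard on all frameworks.

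### 3.1 Examples of decomposable semantics

Complete and weakly complete semantics are standard, by the rules following Definition 2.3.

The SCC-recursive schema [8] divides each component into defeated, provisionally defeated and undefeated arguments, and this division is exactly the input. Hence an SCC-recursive semantics is standard if it is conflict-free, always defined, invariant under renaming, and always accepts an isolated argument. Examples are *grounded*, *preferred* and *cf2* semantics.

The *ub-semantics* of [4, Definition 5.4] delete the arguments with input `in`, ignore the other external attacks and recurse. They are standard whenever their base function is invariant under renaming and returns a non-empty set of weakly complete labellings. This covers *ub-grounded* and *ub-preferred* semantics.

### 3.2 Blocking and basic constructions

For an acyclic argument with a profile, $f$ permits `in`, `undec` or both. By (D2) this depends only on the profile, and we say that the profile *allows* these labels.

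**Definition 3.3** *Blocking is* compulsory *if some profile does not allow* `undec`*. It is* absent *if no profile allows* `in`*. Otherwise it is* optional.

In Sections 4 and 5 we build frameworks by adding arguments that do not attack the old ones. Every labelling then restricts to a labelling of the old framework, and by (D1) every old labelling extends. Disjoint copies of a framework are labelled independently.

A set of arguments is *active* if one of its members is `in`. We use the following pieces.

- $N(x_1,\dots,x_r)$ is a fresh argument attacked exactly by $x_1,\dots,x_r$.
- The *relay* $r(P)$ is a fresh argument attacked by itself and by the members of $P$. By (D3) it is `out` if $P$ is active and `undec` otherwise.
- *Constants* have the same label in every labelling: $N()$ is `in`, $N(N())$ is `out`, and $r(\emptyset)$ is `undec`.
- The *circuit* of a Boolean formula over arguments represents $\neg x$ by $N(x)$, $x\vee y$ by $N(N(x,y))$, and $x\wedge y$ by $N(N(x),N(y))$.

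By (D3) and (D4), a circuit evaluates its formula classically when none of its variables is `undec`.

## 4. Lower bounds for credulous acceptance

Throughout this section the semantics is decomposable. We reduce from the satisfiability of a 3-CNF formula $\psi$ with variables $v_1,\dots,v_n$, and write literals as "$v_i=e$" with $e\in\{0,1\}$. In every reduction the size of the framework is linear in that of $\psi$, and its width is bounded by a constant depending only on the semantics.

### 4.1 Compulsory and absent blocking

**Proposition 4.1** *Suppose that blocking is compulsory and the semantics is not single-status. Then some framework has no least extension, and credulous acceptance is hard.*

*Proof.* We construct a framework with an argument $a$ that takes both labels `in` and `out` and is never `undec`.

Some framework has an argument $w$ that belongs to one extension and not to another. If $w$ is never `undec`, take $a=w$. Otherwise, choose a profile $(u,o)$ that does not allow `undec`, with $u$ minimal.

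If $u=1$, let $a$ be attacked by $w$ and by $o$ `out` constants. Then $a$ is `out` when $w$ is `in`, and `in` otherwise.

If $u\ge2$, let $w'=N(w)$. Let $a$ be attacked by $w$, $w'$, $u-2$ `undec` constants and $o$ `out` constants. Either one of $w,w'$ is `in`, and $a$ is `out`, or both are `undec`, and $a$ is `in`. Both cases occur, because $(1,0)$ allows `undec` by the minimality of $u$.

This framework has no least extension, since $a$ would be `undec` in it. Take a copy for each variable and add the circuit of $\psi$ over the copies of $a$. Its output is credulously accepted iff $\psi$ is satisfiable. $\square$

In the other two regimes we use monotone formulas over arguments, built with $\wedge$ and $\vee$. An argument counts as true iff it is `in`.

**Proposition 4.2** *Suppose that blocking is not compulsory, and let $\varphi$ be a monotone formula. We can add a circuit and an argument $z_\varphi$, called a monitor, such that:*

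1. *$z_\varphi$ is* `in` *whenever $\varphi$ is true;*
2. *every old labelling falsifying $\varphi$ extends to one in which $z_\varphi$ is* `undec`*;*
3. *if blocking is absent, $z_\varphi$ is* `in` *only when $\varphi$ is true.*

*Proof.* Let $y$ be the output of the circuit of $\varphi$, and put $z_\varphi=N(r(\{y\}))$. By induction, (D3) and (D4) force the argument of every true subformula to be `in`. This gives 1.

Now extend an old labelling by choosing `undec` at every new acyclic argument that has a profile. A new acyclic argument is then `in` iff all its attackers are `out`. By induction, the argument of a subformula is `in` only if that subformula is true. This gives 2. If blocking is absent, there is no other way to extend the labelling, which gives 3. $\square$

**Proposition 4.3** *If blocking is absent and some framework has no greatest extension, credulous acceptance is hard.*

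*Proof.* That framework has distinct maximal extensions $E_0,E_1$, and no extension contains both. Take $n$ copies. Obtain $\varphi$ from $\psi$ by replacing each literal $v_i=e$ with the conjunction of the $i$-th copy of $E_e$. Some labelling satisfies $\varphi$ iff $\psi$ is satisfiable. By Proposition 4.2, this holds iff $z_\varphi$ is credulously accepted. $\square$

### 4.2 Optional blocking

Suppose that blocking is optional, and fix a profile $(u_0,o_0)$ that allows `in`. Let $B(x)$ be a fresh argument attacked by $x$, by $u_0-1$ `undec` constants and by $o_0$ `out` constants. If $x$ is `in`, then $B(x)$ is `out`. If $x$ is `undec`, then $B(x)$ may be `in` or `undec`.

A *switch* is an argument $B(x)$ where $x$ is an `undec` constant. It can freely be `in` or `undec`. If $s$ is a switch, then $B(s)$ takes all three labels.

**Proposition 4.4** *Let blocking be optional. Suppose that a framework has extensions $E_0,E_1$ and a set $T\subseteq E_0\cap E_1$ such that no extension $E$ satisfies $T\subseteq E\subseteq E_0\cap E_1$. Then joint acceptance is hard. If $T=\emptyset$, credulous acceptance is hard.*

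*Proof.* Take $n$ copies. Let $\delta_i^e$ be the disjunction of the arguments of the $i$-th copy that lie outside $E_e$, and put
$$\varphi=\bigvee_{C\text{ a clause of }\psi}\ \ \bigwedge_{(v_i=e)\in C}\delta_i^e .$$
By Proposition 4.2, a labelling of the copies extends to one with $B(z_\varphi)$ `in` iff it falsifies $\varphi$. We ask whether $B(z_\varphi)$ and all the copies of $T$ are jointly accepted.

If an assignment $\alpha$ satisfies $\psi$, label the $i$-th copy by $E_{\alpha(v_i)}$. This accepts every copy of $T$ and falsifies $\varphi$.

Conversely, suppose that every copy of $T$ is accepted and $\varphi$ is false. For each $i$, at most one of $\delta_i^0,\delta_i^1$ is false, by the hypothesis on $T$. Each clause has a literal $v_i=e$ with $\delta_i^e$ false. These literals are therefore consistent, and they satisfy $\psi$. $\square$

The remaining lower bounds come from arguments that cannot be accepted without outside help.

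**Definition 4.1** *A* gate *takes two sets $P,Q$, each of at most three old arguments, and adds a bounded number of new arguments, including an output $t$.*

- *It is a* conjunction gate *if an old labelling extends to one with $t$* `in` *exactly when $P$ and $Q$ are both active.*
- *It is a* veto gate *if an old labelling extends to one with $t$* `in` *exactly when $P$ is active and $Q$ is not, and every old labelling extends to one with $t$ not* `in`*.*

**Proposition 4.5** *If blocking is optional and there is a conjunction gate or a veto gate, credulous acceptance is hard.*

*Proof.* Each literal $v_i=e$ is represented by an argument $x_i^e$.

*Conjunction gate.* Let $x_i^0$ be a switch and $x_i^1=B(x_i^0)$. Either can be `in`, but not both. Let $t_0$ be an `in` constant. Let $t_j$ be the output of a gate applied to $\{t_{j-1}\}$ and to the arguments of the literals of the $j$-th clause. The last output can be `in` iff some consistent set of literals meets every clause.

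*Veto gate.* Let $P_0$ consist of an `in` constant. For $i=1,\dots,n$, let $x_i^0,x_i^1$ be the outputs of two separate gates applied to $(P_{i-1},\emptyset)$, and put $P_i=\{x_i^0,x_i^1\}$. Put
$$\varphi=\bigvee_C\ \bigwedge_{(v_i=e)\in C}x_i^{1-e},$$
and let $t$ be the output of a gate applied to $(P_n,\{z_\varphi\})$.

Given a satisfying assignment, we can successively make the argument of each true literal `in` and its partner not `in`. Then $\varphi$ is false, so $z_\varphi$ can be `undec` and $t$ can be `in`.

Conversely, let $t$ be `in`. Then $\varphi$ is false and $P_n$ is active. By downward induction every $P_i$ is active. Give each $v_i$ a value $e$ for which $x_i^e$ is `in`. A clause falsified by this assignment would make $\varphi$ true, so $\psi$ is satisfied. $\square$

We can now show that tractability forces nearly the whole weakly complete rule on acyclic arguments.

**Theorem 4.1** *Consider a decomposable semantics under which some framework has no greatest extension. Credulous acceptance is hard unless all of the following hold:*

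1. *every framework has a least extension;*
2. *every profile allows* `undec`*;*
3. *every profile $(u,o)$ with $u\ge2$ allows* `in`*.*

*Proof.* By Propositions 4.1 and 4.3 we may assume that blocking is optional, so 2 holds. If 1 fails, apply Proposition 4.4 to two distinct minimal extensions, with $T=\emptyset$.

Suppose that 3 fails at $(u,o)$. Let $j$ be the least non-negative integer such that an acyclic argument with exactly $u-j$ `undec` attackers, $o+j$ `out` attackers and no others can be `in`. By (D4), $1\le j\le u$.

If $j\ge2$, let $t$ be attacked by $r(P)$, $r(Q)$, $u-j$ `undec` constants and $o+j-2$ `out` constants. By the minimality of $j$, $t$ can be `in` iff both relays are `out`. This is a conjunction gate.

If $j=1$, put $z=N(r(Q))$. This argument is never `out`. It is `in` if $Q$ is active, and can be `undec` otherwise. Let $t$ be attacked by $r(P)$, $z$, $u-2$ `undec` constants and $o$ `out` constants. For $t$ to be `in`, $z$ must be `undec`. In that case $t$ has profile $(u,o)$ if $P$ is inactive, and $(u-1,o+1)$ if $P$ is active. The first profile allows only `undec`, and the second allows both labels. This is a veto gate.

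In both cases Proposition 4.5 applies. $\square$

A standard semantics treats all profiles alike. For it, conditions 2 and 3 say that acyclic arguments obey exactly the weakly complete rule. In general, Theorem 6.1 below shows that the exception for $u=1$ cannot be removed unless P = NP.

## 5. Computing acceptance

**Proposition 5.1** *Fix a decomposable semantics and a bound on the width. If every framework has a least extension, it can be computed in linear time. The same holds for greatest extensions.*

*Proof.* Order the components topologically, and let $G$ be the least labelling. Label the components before $S$ as in $G$. Any assignment that $f$ then permits on $S$ extends to a full labelling, so it lies above the restriction of $G$ to $S$. Hence $G$ is found by choosing the least permitted assignment at each component in turn, which is a table lookup. The greatest case is symmetric. $\square$

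### 5.1 Acceptance of a single argument

For a standard semantics and $t\in S$, let $A(S,t)$ be the set of inputs $\lambda$ such that some assignment in $f(S,\lambda)$ labels $t$ `in`. Write $\lambda[a]$ for $\lambda$ with its value at $a$ changed to `in`. Call $a\in S$ a *helper* of $t$ at $\lambda$ if $\lambda(a)=$ `undec` and $\lambda[a]\in A(S,t)$.

**Definition 5.1** *A standard semantics has the* single-helper property *if, for all $S$, $t\in S$ and inputs $\lambda\sqsubseteq\mu$ with $\lambda\notin A(S,t)$,*
$$\mu\in A(S,t)\iff \mu(a)=\mathtt{in}\ \text{ for some helper } a \text{ of } t \text{ at } \lambda .$$

In words, when an argument needs outside help, a single accepted argument provides it, and further information cannot take it away.

**Theorem 5.1** *Consider a standard semantics and the conditions:*

- (a) *every framework has a greatest extension;*
- (b) *every framework has a least extension, and the single-helper property holds.*

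*If* (a) *or* (b) *holds, then for every bound on the width all credulously accepted arguments can be found in linear time. Otherwise credulous acceptance is hard.*

*Proof.* Under (a), use Proposition 5.1.

Under (b), compute the least labelling and process the components in topological order. Let $t\in S$, and let $\lambda$ be the input of $S$ in the least labelling. The argument $t$ is credulously accepted iff some labelling gives $S$ an input $\mu\in A(S,t)$. Every labelling gives an input $\mu\sqsupseteq\lambda$.

If $\lambda\in A(S,t)$, then $t$ is accepted. Otherwise, by the single-helper property, $t$ is accepted iff some helper of $t$ at $\lambda$ has a credulously accepted external attacker. These attackers have already been processed, so each argument takes constant time.

Now suppose that (a) and (b) both fail. By Theorem 4.1 we may assume that least extensions exist and blocking is optional. So the single-helper property fails at some $S,t,\lambda,\mu$. Write $A=A(S,t)$. We build a gate from a fresh copy of $S$, with output $t$.

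An argument $a$ with $\lambda(a)=\mu(a)$ receives one external attacker, a constant with that label. The other arguments are called *changed*, and they have $\lambda(a)=$ `undec`. To *wire* a changed argument $a$ to a set $X$, we give it these external attackers:

- the members of $X$ and an `undec` constant, if $\mu(a)=$ `in`;
- the relay $r(X)$, if $\mu(a)=$ `out`.

Its input is then $\mu(a)$ when $X$ is active and `undec` otherwise. The property can fail in two ways.

*Case 1: $\mu\notin A$, although $\mu(a)=$* `in` *for a helper $a$.* Wire $a$ to $P\cup Q$ and the other changed arguments to $Q$. The input is $\mu$ if $Q$ is active, $\lambda[a]$ if only $P$ is active, and $\lambda$ if neither is. So $t$ can be `in` exactly when $P$ is active and $Q$ is not.

It remains to show that $t$ need not be `in` under $\lambda[a]$. Apply the construction with $P$ consisting of an `in` constant and $Q$ of a switch. Some extension omits the switch. Another contains the switch and therefore omits $t$. The least extension thus omits both, and it gives $S$ the input $\lambda[a]$. We have a veto gate.

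*Case 2: $\mu\in A$, although no helper $a$ has $\mu(a)=$* `in`. Replace $\mu$ by a minimal member of $A$ between $\lambda$ and $\mu$. This preserves the assumption of the case. At least one argument is changed, since $\lambda\notin A$.

If at least two are changed, wire one to $P$ and the others to $Q$. If only $a$ is changed, then $\mu(a)=$ `out`, since otherwise $a$ would be a helper. In that case give $a$ the external attackers $r(P)$ and $r(Q)$.

Either way, the input lies between $\lambda$ and $\mu$, and equals $\mu$ iff $P$ and $Q$ are both active. By the minimality of $\mu$ we have a conjunction gate.

Proposition 4.5 completes the proof. $\square$

**Example 5.1** Weakly complete semantics satisfies (b). Its least extension is the grounded one [4, Theorem 4.1]. Moreover, $\lambda\sqsubseteq\mu$ and $\mu\in A(S,t)$ imply $\lambda\in A(S,t)$. To see this, label $t$ `in` and propagate the forced labels under $\lambda$, as in the `in-out-fw` algorithm of [4]. Every derived label also holds in an assignment accepting $t$ under $\mu$, so no clash occurs. Hence both sides of the equivalence in Definition 5.1 are always false.

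**Example 5.2** Helpers do permit a tighter tractable semantics. Take a component $a\to b\to c\to a$ with input $\lambda=($`undec`, `out`, `out`$)$. Weakly complete semantics permits the all-`undec` assignment and the one accepting only $b$. Forbid the second, up to renaming, and change nothing else.

All complete labellings remain, and $A(S,b)$ loses only $\lambda$. Of the two inputs strictly above $\lambda$, exactly $\lambda[a]$ belongs to $A(S,b)$. So (b) still holds, and fewer arguments are credulously accepted.

### 5.2 Acceptance of a set of arguments

The propagation algorithm of [4] also decides joint acceptance. For this problem we can classify all decomposable semantics.

**Theorem 5.2** *Consider a decomposable semantics. Suppose that every framework has a greatest extension, or that the extensions of every framework are closed under intersection. Then joint acceptance is polynomial for every bound on the width. Otherwise it is hard.*

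*Proof.* Suppose that neither condition holds. Credulous acceptance is a special case of joint acceptance, so by Theorem 4.1 we may assume that blocking is optional. Choose extensions $E_0,E_1$ whose intersection $T$ is not an extension, and apply Proposition 4.4.

If greatest extensions always exist, use Proposition 5.1. So assume that some framework has distinct maximal extensions $E_0,E_1$, and that closure under intersection holds.

*Blocking is optional.* Least extensions exist, so blocking is not compulsory by Proposition 4.1. Suppose it is absent, and add a monitor for $(\bigwedge E_0)\vee(\bigwedge E_1)$. The extensions that continue $E_0$ and $E_1$ both contain the monitor. Their intersection contains it too, but falsifies the formula. This contradicts Proposition 4.2.

*Local constraints.* For a component $S$ with external attackers $I$, let $D_S$ consist of $S$, $I$ and the attackers of $I$. This set has bounded size. Let $\mathcal C_S$ be the family of conflict-free $X\subseteq D_S$ whose labelling is permitted by $f$ at $S$. A set $E$ is an extension iff $E\cap D_S\in\mathcal C_S$ for every $S$.

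We claim that $\mathcal C_S$ is closed under intersection. Let $X,X'\in\mathcal C_S$. Form a new framework from $S$ and its attacks from $I$, rebuilding each $b\in I$ separately:

- If $b$ has the same label under $X$, $X'$ and $X\cap X'$, make it a constant.
- If its labels under $X$ and $X'$ differ, make it $B(s)$ for a fresh switch $s$.
- In the remaining case $b$ is `out` under $X$ and $X'$ and `undec` under $X\cap X'$. Make it $r(\{s,s'\})$ for fresh switches $s,s'$.

This framework has extensions $Y,Y'$ that reproduce the labels of $X,X'$ on $S\cup I$. In the third case we choose them so that, of the two switches, $Y$ contains only $s$ and $Y'$ only $s'$. In each case $Y\cap Y'$ labels $b$ as $X\cap X'$ does. The two intersections also have the same members in $S$, so they label $S$ alike. Since $Y\cap Y'$ is an extension, $X\cap X'\in\mathcal C_S$.

*Algorithm.* Start with $E$ equal to the queried set. While some $S$ has $E\cap D_S\notin\mathcal C_S$, add to $E$ the least member of $\mathcal C_S$ containing $E\cap D_S$, and reject if no member contains it. Each step enlarges $E$ and keeps it inside every extension that contains the queried set. If the loop ends without rejecting, $E$ is such an extension. $\square$

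## 6. Discussion and Properties

Table 1 locates some known semantics in the classification.

| Semantics | Blocking | Always a least extension | Always a greatest extension | Credulous acceptance, bounded width |
|---|---|---|---|---|
| grounded | absent | Yes | Yes | linear |
| complete | absent | Yes | No | hard |
| preferred | absent | No | No | hard |
| ub-grounded | compulsory | Yes | Yes | linear |
| ub-preferred, cf2 | compulsory | No | No | hard |
| weakly complete | optional | Yes | No | linear |

*Table 1: Instances of Theorem 5.1.*

### 6.1 Restricting the blocking rule

**Definition 6.1** *For a set $\Pi$ of profiles, $wc_\Pi$ consists of the weakly complete labellings in which no* `in` *argument, cyclic or acyclic, has a profile in $\Pi$.*

These are uncountably many distinct decomposable semantics. They range from weakly complete semantics, for $\Pi=\emptyset$, to complete semantics, when $\Pi$ contains every profile. The next theorem puts no bound on the width.

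**Theorem 6.1** *Credulous acceptance for $wc_\Pi$ is polynomial if $\Pi=\emptyset$ or $\Pi=\{(1,0)\}$. For every other $\Pi$ it is NP-hard.*

*Proof.* Let $cl(c)$ be the least set that contains $c$ and every argument that the set defends. It is computable in polynomial time. If $c$ belongs to a weakly complete set $E$, then $cl(c)\subseteq E$, so $cl(c)$ is weakly complete. For $\Pi=\emptyset$ this gives the algorithm of [4].

Let $\Pi=\{(1,0)\}$, and let $E$ be an extension containing $t$. Among the $c\in E$ with $t\in cl(c)$, choose one with $cl(c)$ maximal. The set $cl(c)$ defends all its members except possibly $c$. So it is a $wc_\Pi$ extension unless $c$ has a unique attacker $b$, and $cl(c)$ leaves $b$ undecided.

In that case $b$ must be `out` under $E$, so it is attacked by some $d\in E\setminus cl(c)$. Then $\{d\}$ defends $c$, and $cl(d)\supsetneq cl(c)$, a contradiction. It therefore suffices to test the sets $cl(c)$ for all $c\in Ar$.

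Now suppose that $\Pi$ contains a profile $(u,o)\ne(1,0)$. Two mutually attacking arguments have no greatest extension, so Theorem 4.1 settles the case $u\ge2$. For $u=1$ and $o\ge1$, build the following framework from $\psi$.

- For $0\le i\le n+1$, the arguments $x_i^0,x_i^1$ attack each other.
- For $0\le i\le n$, a self-attacking argument $r_i$ is attacked by $x_{i+1}^0,x_{i+1}^1$ and attacks $x_i^0,x_i^1$.
- For $0\le i\le n$, both $x_i^0$ and $x_i^1$ are attacked by $o-1$ `out` constants.
- Each clause has an argument that is attacked by $x_i^e$ for each of its literals $v_i=e$. It attacks $x_{n+1}^0$ and $x_{n+1}^1$.

Suppose that $x_i^e$ is `in` with $i\le n$. Its $o$ attackers other than $r_i$ are `out`. Since $(1,o)\in\Pi$, the argument $r_i$ must also be `out`, so a member of the next pair is `in`.

Hence, if $x_0^0$ is `in`, every pair has exactly one `in` member, and no clause argument is `in`. A clause whose literals were all `out` would have its argument `in`. So the accepted literals satisfy $\psi$.

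Conversely, take the arguments of the true literals of a satisfying assignment, together with $x_0^0$, $x_{n+1}^0$ and the unattacked arguments. This set is conflict-free and attacks everything else, so it is a $wc_\Pi$ extension. $\square$

The semantics $wc_{\{(1,0)\}}$ never accepts $b$ in Dung's example. Thus, unless P = NP, weakly complete semantics is the only member of the family that is tractable and can accept $b$ there.

### 6.2 Principle-based analysis

A semantics is *I-maximal* if no extension properly contains another. Call an argument *disputed* if it is `in` in one labelling and `out` in another. *Abstention* requires every disputed argument to be `undec` in some labelling.

**Corollary 6.1** *Assume P ≠ NP, and consider a decomposable semantics with polynomial credulous acceptance.*

1. *It satisfies abstention.*
2. *If it is I-maximal, it is single-status.*
3. *If some framework has a disputed argument, then some extension of the floating assignment contains $b$, and some extension of Dung's example omits $b$.*

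*Proof.* By Theorem 4.1, every framework has a greatest or a least extension. A greatest extension excludes disputed arguments, and a least one labels them `undec`. Under I-maximality either is the only extension. This proves 1 and 2.

In 3, some framework has no greatest extension, so all three conditions of Theorem 4.1 hold. The least extension of two mutually attacking arguments is invariant under exchanging them, hence empty. So $b$ can have profile $(2,0)$ in the floating assignment, and this allows `in`. In Dung's example $b$ has profile $(1,0)$, which allows `undec`. $\square$

Decomposability cannot be dropped. The *weakly preferred* semantics of [4] selects the maximal weakly complete sets. It is I-maximal and not single-status, and its credulous acceptance is that of weakly complete semantics.

Finally, ub-semantics never leave an acyclic argument undecided [4, Proposition 5.1]. By our Proposition 4.1, every ub-semantics covered by Section 3.1 is single-status or hard. So, unless P = NP, no choice of such a base function gives a tractable multi-status variant of ub-preferred semantics.

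## 7. Related Works

Our starting point is the work of Dondio and Longo [4]. Weakly complete semantics, its propagation algorithm and its polynomial bound are theirs. They also observe that the acceptance of an argument in their semantics does not depend on finding defenders. Theorem 5.1 determines how much of that independence a tractable standard semantics must keep.

The closest complexity study is by Dvořák, Rienstra, van der Torre and Woltran [10], who compare the principles and complexity of semantics based on weak admissibility and on undecidedness blocking. Hardness results are known for Dung's semantics [3], for cf2 [12] and for weak admissibility [11]. These works treat individual semantics, and we claim no novelty for the NP-hardness of any semantics in Table 1. Our theorems range over all semantics satisfying the stated conditions, and we know of no earlier classification of this kind. The encoding of literals and clauses in Theorem 6.1 follows the usual reduction going back to [3].

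Andrews, San Mauro and Spoerl [6] take the rejection of $b$ in the floating assignment as a requirement for their tenability semantics, whose variants are $\Pi_2^P$-complete or PSPACE-complete. Tenability is not defined by labellings, so our theorems do not apply to it. Corollary 6.1 shows what the same requirement costs among decomposable semantics.

SCC-recursiveness is due to Baroni, Giacomin and Guida [8]. Local functions come from Baroni et al. [9], and we take SCC-decomposability from Dauphin, Rienstra and van der Torre [7]. The idea of classifying a whole family of local rules is Schaefer's [13], and the algorithm in Theorem 5.2 is the classical one for Horn constraints. Our setting differs from constraint satisfaction because a local function can never fail. For credulous acceptance, every constraint must be enforced through one queried argument, which is the role of the gates.

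## 8. Conclusions and Future Works

We have shown that, unless P = NP, a decomposable semantics with disputed arguments needs optional undecidedness blocking in order to have polynomial credulous acceptance. On bounded width, we have classified credulous acceptance for all standard semantics and joint acceptance for all decomposable semantics. The blocking rule of weakly complete semantics admits one polynomial restriction by profiles, and all other such restrictions are NP-hard.

Two questions remain open. For decomposable semantics that are not standard, Theorem 4.1 gives necessary conditions for tractable credulous acceptance, but we have not proved a dichotomy. It would also be useful to know how much of Corollary 6.1 survives when decomposability is weakened to directionality.

## References

[1] P. M. Dung, On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games, *Artificial Intelligence* 77 (1995) 321–357.

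[2] M. Caminada, D. Gabbay, A logical account of formal argumentation, *Studia Logica* 93 (2009) 109–145.

[3] Y. Dimopoulos, A. Torres, Graph theoretical structures in logic programs and default theories, *Theoretical Computer Science* 170 (1996) 209–244.

[4] P. Dondio, L. Longo, Weakly complete semantics based on undecidedness blocking, arXiv:2103.10701 (2021).

[5] R. Baumann, G. Brewka, M. Ulbricht, Revisiting the foundations of abstract argumentation – semantics based on weak admissibility and weak defense, in: *AAAI*, 2020, pp. 2742–2749.

[6] U. Andrews, L. San Mauro, J. Spoerl, Tenability and weak semantics: modeling non-uniform defense – extended version, arXiv:2605.02024 (2026).

[7] J. Dauphin, T. Rienstra, L. van der Torre, A principle-based analysis of weakly admissible semantics, in: *COMMA*, 2020.

[8] P. Baroni, M. Giacomin, G. Guida, SCC-recursiveness: a general schema for argumentation semantics, *Artificial Intelligence* 168 (2005) 162–210.

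[9] P. Baroni, G. Boella, F. Cerutti, M. Giacomin, L. van der Torre, S. Villata, On the input/output behavior of argumentation frameworks, *Artificial Intelligence* 217 (2014) 144–197.

[10] W. Dvořák, T. Rienstra, L. van der Torre, S. Woltran, Non-admissibility in abstract argumentation, in: *COMMA*, 2022, pp. 128–139.

[11] W. Dvořák, M. Ulbricht, S. Woltran, Recursion in abstract argumentation is hard – on the complexity of semantics based on weak admissibility, *Journal of Artificial Intelligence Research* 74 (2022) 1403–1447.

[12] S. A. Gaggl, S. Woltran, The cf2 argumentation semantics revisited, *Journal of Logic and Computation* 23 (2013) 925–949.

[13] T. J. Schaefer, The complexity of satisfiability problems, in: *STOC*, 1978, pp. 216–226.
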